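\documentclass[journal,letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand\R{\mathbb R}
\newcommand\bB{\mathbb B}
\newcommand\cA{\mathcal A}
\newcommand\cC{\mathcal C}
\newcommand\cL{\mathcal L}
\newcommand\cR{\mathcal R}
\newcommand\sP{\mathsf P}
\newcommand\obs{\mathrm{obs}}

\title{The cost of a monotone estimation error in adaptive learning for Stackelberg games with model mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a two-player Stackelberg game in which the follower's strategy is approximated, up to a known mismatch $\varepsilon_f$, by a model that is affine in $n$ unknown parameters. Yang, Poovendran, and Hespanha gave an estimator whose Euclidean error never increases, whatever the leader plays. We ask how efficient an estimator with this property can be. We count the rounds in which the observation error reaches $(1+\delta)\varepsilon_f$, in the worst case over the leader's actions. Without monotonicity, this count can be kept to $O(n\log(1+\Gamma/\delta))$, where $\Gamma$ is the ratio of the initial uncertainty to the mismatch. For each integer $k\ge1$ and each $\delta\le c_0/k^4$, with $c_0$ an absolute constant, we construct a game with $\log\Gamma=O(n^{k/(k+1)})$ in which the count is $\exp(\Omega_k(n^{k/(k+1)}))$ for every monotone estimator. Conversely, for each $\delta\in(0,1]$ and Lipschitz leader's cost, we design a monotone estimator, allowed to leave the parameter set, whose count is at most $\exp(O_\delta(n^{1-\delta/120}))\log^2(3\Gamma)$. For small fixed $\delta$, the cost of monotonicity is therefore a stretched exponential in $n$, with an exponent that is below one and tends to one as $\delta\to0$.
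\end{abstract}

\section{Introduction}
Many engineered systems are operated against an agent that sees the operator's decision before making its own. For example, a router fixes a traffic pattern, and an attacker then chooses the links to flood. Stackelberg games \cite{BO} model this asymmetry between a \emph{leader} and a \emph{follower}. As the leader seldom knows the follower's objective, it has to learn the follower's response from observations.

Yang, Poovendran, and Hespanha \cite{YPH} treat this problem with tools from adaptive control. The leader fits a model that is affine in $n$ parameters, using a gradient law that is switched on whenever an observation error reaches a threshold $\varepsilon_\obs$. For thresholds above the model mismatch $\varepsilon_f$, they prove that the norm of the estimation error never increases, and that the observation error eventually stays below the threshold. Neither guarantee depends on the rule that adjusts the leader's action. Their conclusion highlights these two properties and proposes looking for more efficient estimation algorithms.

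In this paper, we ask how efficient an estimator can be if it keeps the first property, in which case we call it \emph{monotone}. We measure efficiency by the number of \emph{violations}, that is, rounds in which the observation error reaches the threshold. We write $\varepsilon_\obs=(1+\delta)\varepsilon_f$, and denote by $\Gamma$ the ratio of the initial uncertainty to the mismatch.

Monotone estimators are standard in adaptive control \cite{IS}, and are called Fej\'er monotone in the literature on projection algorithms \cite{BB}. The relaxation method \cite{MS} is monotone and incurs at most $(\Gamma/\delta)^2$ violations. Projecting onto all past constraints gives $n^{O(n)}\Gamma/\delta$, by the length bound for self-contracted curves \cite{MP,ABCGL}; exponential upper and lower bounds on the length of this path are announced in \cite{ABCGL}. Cutting-plane methods need only $O(n\log(1+\Gamma/\delta))$ violations, but are not monotone. The published lower bounds known to us either concern particular algorithms \cite{Goffin}, or apply to all algorithms \cite{NY} and so cannot exceed the cutting-plane bound. The exponential lower bounds for misspecified linear models in \cite{DKWY,LSW} count the queries needed to find a good action or policy, which is a different quantity.

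Our main contribution is a pair of bounds on the best number of violations among all monotone estimators. Let $\alpha(\delta)$ be the infimum of the $\alpha$ for which some bound of the form $\exp(O(n^\alpha))\operatorname{polylog}\Gamma$ is achievable. Under the assumptions in Section~\ref{sec:prob}, we prove that
\begin{equation}\label{eq:main}
    1-C\delta^{1/4}\le\alpha(\delta)\le1-\delta/120\qquad\forall\delta\in(0,1]
\end{equation}
with an absolute constant $C$. Thus, for small fixed $\delta$, monotonicity raises the dependence on $n$ from linear to nearly exponential, but never to exponential. The worst case is taken over all sequences of leader's actions, and the lower bound is informative only for small $\delta$. The constants have not been optimized.

In Section~\ref{sec:low}, we prove the lower bound, which allows unlimited memory and computation. The example drags the estimate along a binary counter whose digits have widely separated scales, in the spirit of \cite{KM}. The counter is equipped with block codes on windows of geometrically increasing length, an idea borrowed from the tree codes of Evans, Klugerman, and Schulman (see \cite{Gelles}).

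In Section~\ref{sec:alg}, we design the estimator for the upper bound. It uses the rounding step of \cite{Khachiyan} and, like the algorithm in \cite{ABCGL}, explores separately the directions in which the feasible set is thin. In Section~\ref{sec:conv}, we prove that it is monotone and count its violations, based on a multiscale pigeonhole argument. Section~\ref{sec:end} lists the remaining questions.

\emph{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\bB$ for the closed unit ball in $\R^n$, and $[y]_\cC$ for the projection of $y$ onto a closed convex set $\cC$. The gradient $\nabla\ell$ of an affine function $\ell$ is a column vector. For a positive definite matrix $Q$, let $\|v\|_Q:=(v^\top Qv)^{1/2}$. The symbol $C_\delta$ stands for constants that depend only on $\delta$.

\section{Problem formulation}\label{sec:prob}
Consider a game $(\cR,\cA,J,H)$ with $\cA\subset\R^{n_a}$. The leader selects $r\in\cR$, the follower replies with $a=f(r)\in\arg\min_{a'\in\cA}H(a',r)$, and the leader pays $J(r,a)$. The leader does not know $f$. It knows $\cR$, $J$, a parameterized function $\hat f$, a parameter set $\Theta\subset\R^n$ with $n\ge2$, an initial estimate $\hat\theta_0\in\Theta$, and a constant $\varepsilon_f>0$. We call these data the \emph{model}.

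\begin{ass}[Regularity]\label{ass:reg}
The sets $\cR$ and $\Theta$ are convex and compact. The functions $J:\cR\times\R^{n_a}\to\R$ and $\hat f:\R^n\times\cR\to\R^{n_a}$ are continuously differentiable, $\hat f$ is affine in its first argument, and $\kappa:=(1+\sup\|\nabla_aJ\|^2)^{1/2}$ is finite.
\end{ass}

\begin{ass}[Mismatch]\label{ass:mis}
The strategy $f$ is continuous, and some $\theta\in\Theta$ satisfies $\|\hat f(\theta,r)-f(r)\|\le\varepsilon_f/\kappa$ for all $r\in\cR$. Such a pair $(f,\theta)$ is called \emph{admissible}.
\end{ass}

These assumptions follow \cite[Sec.~V]{YPH}, except that $\kappa$ is a global bound, because we allow estimates outside $\Theta$. The two definitions of $\kappa$ agree in our example.

In round $t=0,1,\ldots$, the leader plays some $r_t\in\cR$ and observes $a_t=f(r_t)$. The \emph{observation error} is
\[
    e_\obs(t):=\begin{bmatrix}\hat f(\hat\theta_t,r_t)-a_t\\ J\big(r_t,\hat f(\hat\theta_t,r_t)\big)-J(r_t,a_t)\end{bmatrix}.
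\]
Given a \emph{margin} $\delta\in(0,1]$, round $t$ is a \emph{violation} if $\|e_\obs(t)\|\ge\varepsilon_\obs:=(1+\delta)\varepsilon_f$.

\begin{dfn}[Monotone estimator]
An \emph{estimator} is a deterministic rule that computes $\hat\theta_{t+1}\in\R^n$ from the model and $(r_0,a_0,\ldots,r_t,a_t)$. It is \emph{monotone} if $\|\hat\theta_{t+1}-\theta\|\le\|\hat\theta_t-\theta\|$ for every $t$, every admissible pair $(f,\theta)$, and every sequence of leader's actions.
\end{dfn}

Let $G>0$ be a bound on $\|\nabla_\theta\hat f\|$. The model has \emph{range} $\Gamma\ge1$ if $\kappa G\|\theta-\hat\theta_0\|\le\Gamma\varepsilon_f$ for all $\theta\in\Theta$. Let $N^*(n,\delta,\Gamma)$ be the least $N$ such that every model of dimension $n$ and range $\Gamma$ has a monotone estimator with at most $N$ violations, for all admissible pairs and all action sequences. Then $\alpha(\delta)$ is the infimum of the $\alpha\ge0$ for which there is a $C$ such that $N^*(n,\delta,\Gamma)\le\exp(Cn^\alpha)(\ln3\Gamma)^C$ for all $n$ and $\Gamma$.

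\begin{rmk}
The estimator in \cite{YPH} runs in continuous time. If each action is held for one unit of time, then any causal continuous-time law with a nonincreasing estimation error defines a monotone estimator, so our lower bound applies to it. Conversely, the estimator in Section~\ref{sec:alg} changes only at violations. It can be run in continuous time by triggering a round whenever $\|e_\obs\|\ge\varepsilon_\obs$.
\end{rmk}

From now on, we translate the parameter space so that $\hat\theta_0=0$, and rescale it by $\kappa G/\varepsilon_f$, so that $\|\theta\|\le\Gamma$. At a violation, let $\nu$ be the unit vector along $\hat f(\hat\theta_t,r_t)-a_t$, and define the affine function $\ell:=(\kappa/\varepsilon_f)\,\nu^\top(\hat f(\cdot,r_t)-a_t)$, called a \emph{record}. As $\|e_\obs(t)\|\le\kappa\|\hat f(\hat\theta_t,r_t)-a_t\|$, we have
\begin{equation}\label{eq:rec}
    \|\nabla\ell\|\le1,\qquad|\ell(\theta)|\le1,\qquad\ell(\hat\theta_t)\ge1+\delta.
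\end{equation}

\begin{rmk}\label{rmk:base}
The problem is easy if either monotonicity or the mismatch is absent. The set of $y\in(\Gamma+\delta)\bB$ with $|\ell(y)|\le1+\delta$ for all records contains $\theta+\delta\bB$. If the estimate is the centroid of this set, then each violation multiplies its volume by at most $1-1/e$ \cite{Grunbaum}, so there are at most $3n\ln(1+\Gamma/\delta)$ violations. If the model is exact, then projecting onto the affine space of parameters that fit all observations is monotone. Each violation lowers the dimension of this space, so there are at most $n$.
\end{rmk}

\section{Lower bound}\label{sec:low}
Let $\Theta:=\Gamma\bB$, $\hat\theta_0:=0$, $\cA:=[-\Gamma-1,\Gamma+1]$, and $\cR:=\bB\times\cA$. For $r=(\phi,s)\in\cR$, let
\begin{equation}\label{eq:model}
    \hat f(\theta,r):=\phi^\top\theta,\qquad J(r,a):=a,\qquad\varepsilon_f:=\kappa=\sqrt2.
\end{equation}
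This model has range $\Gamma$. For $\theta\in\Theta$, let $f_\theta(r)$ be the point of $[\phi^\top\theta-1,\phi^\top\theta+1]$ that is closest to $s$. It is the unique best response for the cost $H(a,r):=(a-f_\theta(r))^2$, and $(f_\theta,\theta)$ is admissible.

\begin{thm}\label{thm:low}
There is an absolute constant $c_0>0$ with the following property. Let $k\ge1$ and $L\ge2$ be integers, and suppose that
\[
    \delta\le c_0/k^4,\qquad n\ge37kL^{1+1/k},\qquad\Gamma\ge10^{4L}.
\]
Then there is a $\theta\in\Theta$ such that every monotone estimator for the model \eqref{eq:model} incurs at least $2^L$ violations against $f_\theta$ for some sequence of leader's actions.
\end{thm}

The same follower defeats all estimators. Guessing $\theta$ does not help, because the estimate may not move away from any other parameter that is still consistent with the observations.

\subsection{A multiscale path}
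First, we construct a long polygonal path such that, in the direction of each step, all later vertices lie ahead by an amount comparable to the length of that step. Let $\mu:=10^{-6}$ and $R:=500k$.

\begin{lem}\label{lem:path}
If $n\ge37kL^{1+1/k}$, then there are points $x_0=0,x_1,\ldots,x_N\in\R^n$, with $N\ge2^L$ and diameter at most $5\cdot10^{3L}$, such that the steps $u_j:=x_j-x_{j-1}$ satisfy $\|u_j\|\ge1$ and
\begin{equation}\label{eq:path}
    \mu\|u_j\|^2\le u_j^\top(x_{j'}-x_j)\le R\|u_j\|^2\qquad\forall j'>j\ge1.
\end{equation}
\end{lem}

\begin{proof}
\emph{The counter.} Take a complete binary tree of height $L$. Its leaves have level $1$, and the children of the root have level $L$. List the $N:=2^{L+1}-2$ non-root nodes in preorder; these are the steps. We keep digits $\sigma_1,\ldots,\sigma_L\in\{0,1,2\}$, initially zero. A step of level $m$ increments $\sigma_m$ and sets the lower digits to zero. If $m>1$, the next step has level $m-1$. A run of steps with no level above $l$ contains at most $2^{l-m+1}$ steps of level $m$.

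\emph{The coordinates.} Let $b:=\lceil L^{1/k}\rceil\ge2$. Each level $l$ carries a scalar \emph{clock} $z_l$. For $0\le i<k$, a level $l<L$ also carries a vector \emph{register of type $i$} if $i=0$, or if $i\ge1$ and $l\equiv b^{i-1}\pmod{b^i}$. Thus a level carries at most two registers. The \emph{word} of this register consists of the digits $\sigma_{l'}$ with $l<l'\le\min\{l+2b^{i+1},L\}$.

To the words of length $w$ we assign unit vectors in $\R^{9w}$, their \emph{codes}, with pairwise inner products at most $1/2$. These can be chosen greedily among normalized sign vectors: by Hoeffding's inequality, each choice excludes a fraction at most $e^{-9w/8}<3^{-w}$. A register has the dimension of its code. Each digit belongs to at most $2b$ words of each type, so the total dimension is at most $L+18kbL\le n$.

\emph{The steps.} Initially the clocks are zero and each register holds the code of its word. A step of level $m$ updates the digits and then does the following.
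\begin{enumerate}
\item At the levels below $m$, it resets each clock to zero and each register to the code of its current word.
\item It adds $1$ to $z_m$ and, if $m<L$, adds $20\mu$ to $z_{m+1}$.
\item For each $i$, let $l_i$ be the unique integer in $[m+b^i,m+2b^i)$ that satisfies the condition for type $i$; thus $l_0=m+1$. If $l_i<L$, the step subtracts $200\mu^{l_i-m}c_i$ from the register $\zeta_i$ of type $i$ at level $l_i$, where $c_i$ is the code of its word.
\end{enumerate}
To obtain $x_j$, multiply the clock and registers at each level $l$ by $\mu^{-l/2}$ after step $j$, concatenate, pad with zeros, and translate so that $x_0=0$.

At all times, $z_l\in\sigma_l+[0,80\mu]\subset[0,3]$. A word changes only at a step that resets its register. Hence a register of type $i$ always equals $1-\eta$ times the code of its current word, where
\[
    0\le\eta\le200\sum_{s\ge b^i}2^{s+1}\mu^s\le\eta_i:=500(2\mu)^{i+1},\qquad200\sum_i\eta_i\le1.
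\]
So two states of one level differ by a vector of squared norm at most $9+4+4=17$ before scaling. This gives the bound on the diameter. For a step $j$ of level $m$, it also gives
\[
    1\le\mu^m\|u_j\|^2\le1+18\mu+400\mu+200^2\textstyle\sum_i\mu^{b^i}\le2.
\]

\emph{The inequalities.} Let $j'>j$, and mark the values after step $j'$ with primes. Unprimed values are those after step $j$. Then
\[
    S:=\mu^mu_j^\top(x_{j'}-x_j)=S_0+(z_m'-z_m)+20(z_{m+1}'-z_{m+1})+200\sum_ic_i^\top(\zeta_i-\zeta_i'),
\]
where terms that do not exist are omitted, and the levels below $m$ contribute $|S_0|\le18\mu$. Each $c_i^\top(\zeta_i-\zeta_i')$ lies in $[-\eta_i,2]$. In particular, $S\le64+400k\le R$. Let $m'$ be the highest level among the steps $j+1,\ldots,j'$, and consider three cases.
\begin{enumerate}
\item If $m'\le m$, then nothing at level $m$ or above is reset, so all terms but $S_0$ are nonnegative. Step $j+1$ has level $m-1$ or $m$, and adds at least $20\mu$ to $z_m$. Hence $S\ge2\mu$.
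\item If $m'=m+1$, then $z_{m+1}'-z_{m+1}\ge1$. Hence $S\ge-1-3+20-1$.
\item If $m'\ge m+2$, take the largest $i$ with $l_i<m'$. Then $m'\le l_i+2b^{i+1}$, because either $m'\le l_{i+1}<m+2b^{i+1}$, or $i=k-1$ and $m'\le b^k$. So the word of $\zeta_i$ contains $\sigma_{m'}$, which has increased. Hence $c_i^\top(\zeta_i-\zeta_i')\ge1/2-\eta_i$, and $S\ge-1-3-60+100-1$.
\end{enumerate}
Therefore $2\mu\le S\le R$, which implies \eqref{eq:path}.
\end{proof}

\subsection{Dragging the estimate along the path}
Next, we force the estimate to follow the path. The main difficulty is that the steps vary greatly in length, so a deviation acquired during a long step could be used to skip many short ones. We show that the deviation is always small relative to the next step.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Take the path from Lemma~\ref{lem:path} and let $\theta:=x_N$. Let $q:=C_0R^3$, where $C_0$ is a large absolute integer fixed below. For small enough $c_0$,
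\begin{equation}\label{eq:gamma}
    \gamma:=5R\delta/2\le\mu/(8q).
\end{equation}

First, we describe the leader's actions. The leader keeps a growing list of slabs $\{0\le h\le5R\}$ that contain $x_N$, where $h$ is affine and $\|\nabla h\|\le4/3$. To \emph{play} a slab, it sets $\ell:=2h/(5R)-1$ and selects $r=(\nabla\ell,-\ell(0))\in\cR$. For every $\theta'\in\Theta$ in the slab, $f_{\theta'}(r)=-\ell(0)$. Hence all followers $f_{\theta'}$ with $\theta'\in\Theta$ in all listed slabs produce the same history, and the distance from the estimate to each such $\theta'$ has never increased. The round is a violation unless the estimate satisfies
\begin{equation}\label{eq:quiet}
    -\gamma<h(\hat\theta_t)<5R+\gamma.
\end{equation}
After listing a slab, the leader plays listed slabs for which \eqref{eq:quiet} fails, until there are none. We may assume that this ends, since otherwise there are infinitely many violations.

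The slabs are listed in phases $j=1,\ldots,N$. Let $y$ be the estimate at the start of phase $j$, and let $v:=x_j-y$. In this phase, the leader lists in turn the slabs of
\[
    h_i(x):=v^\top(x-y)/\|v\|^2-i/q,\qquad i=1,\ldots,q.
\]
As $h_q(y)=-1$, each phase contains a violation. It remains to check that the slabs have the required properties.

Second, we state the induction hypothesis: at the start of phase $j$, the deviation $d:=y-x_{j-1}$ satisfies
\begin{equation}\label{eq:inv}
    \|d\|\le\tfrac\mu4\|u_j\|,\qquad|d^\top(x_{j'}-x_{j-1})|\le\tfrac\mu4\|u_j\|^2\quad\forall j'\ge j.
\end{equation}
For $j=1$ we have $d=0$. Since $v=u_j-d$, \eqref{eq:path} and \eqref{eq:inv} give $\frac34\|u_j\|\le\|v\|\le\frac54\|u_j\|$ and
\[
    g_{j'}:=v^\top(x_{j'}-x_j)/\|v\|^2\in[\mu/4,3R]\qquad\forall j'>j.
\]
Hence $\|\nabla h_i\|\le4/3$, $h_i(x_j)\in[0,1]$, and
\begin{equation}\label{eq:slack}
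    h_i(x_{j'})\in[\mu/4,4R]\qquad\forall j'>j.
\end{equation}
In particular, the slabs of phase $j$ contain $x_N$.

Finally, we prove \eqref{eq:inv} for phase $j+1\le N$. Fix $j'>j$, and let $w:=x_{j'}-x_j-g_{j'}v$, which is orthogonal to $v$. With $\lambda:=\mu/(160R^2)$, consider the points
\[
    \theta_i^\pm:=y+\tfrac iq(v\pm\lambda w)=\big(1-\tfrac iq\big)y+\tfrac iq(x_j\pm\lambda w),\qquad1\le i\le q.
\]
Their norms are at most twice the diameter of the path, so they lie in $\Theta$. They lie in the slabs of $h_1,\ldots,h_i$. Let $h$ define a slab from an earlier phase. By \eqref{eq:quiet} at $y$ and \eqref{eq:slack} for that phase, $|\nabla h^\top v|\le5R$ and $|\nabla h^\top w|\le4R+15R^2$. Thus $h(x_j\pm\lambda w)\in[\mu/8,5R-\mu/8]$, and \eqref{eq:gamma} and \eqref{eq:quiet} show that $\theta_i^\pm$ lie in this slab too.

Let $y+\frac iqv+e_i$ be the estimate once the slab of $h_i$ has been processed, and let $e_0:=0$. By \eqref{eq:quiet}, $v^\top e_{i-1}\ge-\|v\|^2/q$. Monotonicity with respect to both $\theta_i^\pm$ gives
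\[
    \|e_i\|^2+\frac{2i\lambda}q|w^\top(e_i-e_{i-1})|\le\|e_{i-1}-v/q\|^2\le\|e_{i-1}\|^2+\frac{3\|v\|^2}{q^2}.
\]
Summing over $i$ yields $\|e_q\|^2\le3\|v\|^2/q$. Dividing by $i$ before summing, and using $\sum_i(\|e_{i-1}\|^2-\|e_i\|^2)/i\le0$, we obtain $|w^\top e_q|\le3(1+\ln q)\|v\|^2/(2\lambda q)$. Therefore
\[
    |e_q^\top(x_{j'}-x_j)|\le\bigg(\frac{240R^2(1+\ln q)}{\mu q}+3R\sqrt{3/q}\bigg)\|v\|^2.
\]
The factor in parentheses tends to zero as $C_0\to\infty$, uniformly in $R$. Also, \eqref{eq:path} gives $\|u_{j+1}\|\ge\mu\|u_j\|\ge\frac45\mu\|v\|$. The deviation at the start of phase $j+1$ is $e_q$, so \eqref{eq:inv} holds for that phase if $C_0$ is a large enough absolute constant.
\end{proof}

\section{Estimation algorithm}\label{sec:alg}
We now design a monotone estimator. It gathers information by \emph{hops} that would increase the estimation error on their own. It compensates for them by moving toward a constraint that it has deliberately left unsatisfied.

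In addition to the records \eqref{eq:rec}, we store the $n$ initial records $y\mapsto y_i/\Gamma$. Let $\cL$ be the convex hull of the stored records and their negatives, and let
\[
    F(y):=\max_{\ell\in\cL}\ell(y),\qquad\cC_\beta:=\{y:F(y)\le\beta\}.
\]
The set $\cL$ grows with time. The function $F$ is always $1$-Lipschitz, and $F(\theta)\le1$ for every admissible $\theta$.

\subsection{Epochs}
We keep weights $\omega_i\ge0$ with sum one on the records $\ell_i$, initially uniform. Let
\[
    Q:=\textstyle\sum_i\omega_i\nabla\ell_i\nabla\ell_i^\top,\qquad\|v\|_*:=\|v\|_{Q^{-1}},\qquad A:=\sqrt{8n}\ge4.
\]
While some record has $\|\nabla\ell\|_*>A$, we multiply all weights by $1-1/n$ and add $1/n$ to the weight of that record. This multiplies $\det Q$ by at least $8(1-1/n)^{n-1}>2$. Initially $\det Q=(n\Gamma^2)^{-n}$, and $\det Q\le n^{-n}$ always, as $\operatorname{tr}Q\le1$. An \emph{epoch} is a maximal period during which $Q$ is constant. There are at most $1+2n\log_2\Gamma$ epochs. Within an epoch,
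\begin{equation}\label{eq:Q}
    \|\nabla\ell\|_*\le A\quad\forall\ell\in\cL,\qquad\|x-x'\|_Q\le\beta+\beta'
\end{equation}
whenever $x\in\cC_\beta$ and $x'\in\cC_{\beta'}$ at some, possibly different, moments of the epoch. Let $P_h:=(Q+I/h)^{-1}$ for $h>0$.

\begin{lem}\label{lem:smooth}
Suppose that $x\in\cC_2$ at some moment of the epoch, and that $\ell\in\cL$ satisfies $\ell(x)\ge\beta$ and $\|\nabla\ell\|_{P_h}\le\xi$, where $\beta\le2$. Then there is an $\ell'\in\cL$ with
\[
    \ell'(x)\ge\beta-4\xi,\qquad\|\nabla\ell'\|\le\xi/\sqrt h,\qquad\|\nabla\ell'\|_Q\le\xi/h.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{apx:smooth}.
\end{proof}

\subsection{Moves}
A displacement from $x$ to $x'$ is a \emph{move} of \emph{depth} $\beta$ and \emph{duration} $\tau\ge0$ if there is an $\ell\in\cL$ such that
\begin{equation}\label{eq:move}
    \tfrac12\|x-p\|^2-\tfrac12\|x'-p\|^2=\tau(\beta-\ell(p))\qquad\forall p\in\R^n.
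\end{equation}
The duration measures progress and is unrelated to the number of rounds. We use four properties.
\begin{enumerate}
\item[(M1)] For $\tau>0$, \eqref{eq:move} is equivalent to $x'=x-\tau\nabla\ell$ and $\beta=\ell(x)-\tau\|\nabla\ell\|^2/2$. In particular, $\|x-x'\|_*\le A\tau$.
\item[(M2)] Consecutive moves form a move, as $\cL$ is convex. The durations add, and the depths are averaged with the durations as weights.
\item[(M3)] For $0<\beta'\le\beta$, the move also has depth $\beta'$ and duration $\tau\beta/\beta'$, as $(\beta'/\beta)\ell\in\cL$.
\item[(M4)] If $\beta>1$, $x\notin\cC_\beta$, and $x'=[x]_{\cC_\beta}$, then Lagrange multipliers give an $\ell\in\cL$ such that $\ell(x')=\beta$ and $x-x'$ is a positive multiple of $\nabla\ell$. By (M1) and (M3), every projection onto $\cC_\beta$ is a move of depth $\beta$.
\end{enumerate}

\subsection{Finding long moves}
Define the constants
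\[
    \xi:=\frac\delta{100},\quad\eta:=\frac\delta{10A^2},\quad m:=\Big\lceil\frac{6A}{\eta\xi^2}\Big\rceil,\quad K:=\Big\lceil\log_2\frac{20m^2A}\delta\Big\rceil,\quad\Delta:=\frac\delta{10K},\quad M:=2\lceil e^{768A/\Delta}\rceil+2.
\]
Given $h>0$, let $h_j:=(2M)^jh$ and $\beta_j:=1+0.8\delta-j\Delta$ for $0\le j\le K$. The following procedures act on an auxiliary point $z$. They use \emph{probes}, implemented in Section~\ref{ssec:stage}, each of which returns a new record.

The procedure $\sP_0$ projects $z$ onto $\cC_2$, with result $x$. If this move, taken with depth $\beta_0$, has duration at least $h$, it returns. Otherwise, it sets $w_0:=0$. For $i=0,\ldots,m-1$, it hops to $z=x+w_i$, probes to get a record $\ell^i$, and sets $w_{i+1}:=w_i-\eta P_h\nabla\ell^i$. It then hops back to $x$, applies Lemma~\ref{lem:smooth} to the average of the $\ell^i$, and moves to $x-h\nabla\ell'$.

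The procedure $\sP_{j+1}$ alternates between calling $\sP_j$ and projecting $z$ onto $\cC_{\beta_{j+1}}$. After each call and each projection, it returns if its moves so far, taken with depth $\beta_{j+1}$, have total duration at least $h_{j+1}$.

\begin{lem}\label{lem:proc}
Within an epoch, suppose that every probe made so far has returned a record with $\ell(z)\ge1+0.9\delta$. Then $\sP_j$ is well defined and starts at most $M^j$ calls to $\sP_0$. When it returns, its net displacement is a move of depth $\beta_j$ and duration at least $h_j$.
\end{lem}
\begin{proof}
See Appendix~\ref{apx:proc}.
\end{proof}

Thus each level of the recursion doubles the duration obtained per call to $\sP_0$. This gain makes the hops affordable.

\subsection{Stages}\label{ssec:stage}
The estimator repeats the following \emph{stage}. If a new record changes $Q$, the stage is abandoned, the estimate stays where it is, and a new stage begins.
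\begin{enumerate}
\item Keep the estimate until a violation occurs. Let $y$ be its projection onto $\cC_{1+\delta}$, so that $F(y)=1+\delta$.
\item Let $p:=[y]_{\cC_{1+0.3\delta}}$, $\rho:=\|y-p\|\ge0.7\delta$, and $\tau:=(\rho/100)^2$. The function from (M4) satisfies $\ell(y)=1+0.3\delta+\rho\|\nabla\ell\|\le1+\delta$. Hence $\|\nabla\ell\|_{P_\tau}\le\sqrt\tau\,\delta/\rho=\xi$. Lemma~\ref{lem:smooth} gives an $\ell^\circ\in\cL$, with gradient $\psi$, such that
\begin{equation}\label{eq:psi}
    \ell^\circ(y)\ge1+0.26\delta,\qquad\|\psi\|\le\xi/\sqrt\tau,\qquad\|\psi\|_Q\le\xi/\tau.
\end{equation}
\item Set $\pi:=0$, and run $\sP_K$ from $z=y$ with $h:=\tau/(2M)^K$. After each hop from $z$ to $z'$, increase $\pi$ by $10m\|z'-z\|_*/\delta$. To probe, set the estimate to $z-\pi\psi$, keep it until the next violation, and return its record. When $\sP_K$ returns, set the estimate to $z-\pi\psi$ and end the stage.
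\end{enumerate}
All operations up to the next wait are carried out in a single update.

\section{Convergence analysis}\label{sec:conv}
\begin{thm}\label{thm:up}
Suppose that Assumptions~\ref{ass:reg} and~\ref{ass:mis} hold, the model has range $\Gamma$, and $\delta\in(0,1]$. For every sequence of leader's actions, the estimator in Section~\ref{sec:alg} guarantees the following:
\begin{enumerate}
\item The estimation error $\|\hat\theta_t-\theta\|$ is nonincreasing.
\item There are at most $\exp(C_\delta n^{1-\delta/120})\ln^2(3\Gamma)$ violations, and the estimate changes only at violations.
\end{enumerate}
\end{thm}

\begin{proof}
First, we bound $\pi$ during a stage. The matrix $P_h$ commutes with $Q$, and is bounded above by both $hI$ and $Q^{-1}$. As $\eta A\le1$, in each call to $\sP_0$ we have
\begin{equation}\label{eq:w}
    \|w_{i+1}-w_i\|_*\le h,\qquad\|w_i\|_Q\le m,\qquad\|w_i\|^2\le\|w_i\|_Q\|w_i\|_*\le m^2h\le\tau.
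\end{equation}
So the hops of one call have total length at most $2mh$ in $\|\cdot\|_*$. As long as at most $M^K$ calls have been started,
\begin{equation}\label{eq:pi}
    \pi\le20m^2M^Kh/\delta\le\tau/A,\qquad\pi|\nabla\ell^\top\psi|\le\xi\quad\forall\ell\in\cL,
\end{equation}
by \eqref{eq:Q} and \eqref{eq:psi}. The next probe then returns a record with $\ell(z)\ge1+\delta-\xi$, unless it ends the epoch. By induction on the probes, Lemma~\ref{lem:proc} and \eqref{eq:pi} apply throughout the stage. In particular, a stage contains at most
\begin{equation}\label{eq:perstage}
    1+mM^K\le\exp(C_\delta\sqrt n\ln^2n)
\end{equation}
violations.

Second, we prove item~1). The projection in step~1 does not increase the error. It suffices to show that $V:=\frac12\|z-\pi\psi-\theta\|^2$ does not increase under a move of $z$, or under a hop together with its increase of $\pi$. All moves of $z$ have depth at least $1+0.7\delta$, while $F(\theta+\pi\psi)\le1+\xi$. So they do not increase $V$, by \eqref{eq:move}. By \eqref{eq:Q} and \eqref{eq:psi}--\eqref{eq:pi}, a hop from $z$ to $z'$ increases $V$ by at most
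\[
    \|z'-z\|_*\big\|\tfrac12(z+z')-\pi\psi-\theta\big\|_Q\le(m+4)\|z'-z\|_*\le2m\|z'-z\|_*.
\]
Consider the moment when $\sP_0$ begins hopping from $x$. Each unfinished $\sP_j$ has accumulated a duration below $h_j$. Hence the displacement from $y$ to $x$ is a move of duration at most $2\tau$ and depth at most $2$. As $F(x)\le2$, \eqref{eq:move} with $p=x$ gives $\|y-x\|\le4\sqrt\tau$. By \eqref{eq:w}, $\|z-y\|\le5\sqrt\tau$ during the hops. Therefore
\[
    \partial V/\partial\pi=\ell^\circ(\theta)-\ell^\circ(z-\pi\psi)\le1-(1+0.26\delta-5\xi-\xi^2)\le-0.2\delta,
\]
and the increase of $\pi$ after the hop lowers $V$ by at least $2m\|z'-z\|_*$. This proves item~1).

Third, we relate consecutive stages. Fix an epoch, and let $y_i,p_i,\rho_i$ be the quantities from its $i$-th stage that reaches step~2. The displacement from $y_i$ to $y_{i+1}$ can be split into three moves:
\begin{itemize}
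\item from $y_i$ to $y_i-\pi\psi$, with the final $\pi$, which has depth at least $1$ and duration $\pi\le\tau/4$;
\item the move of $\sP_K$ translated by $-\pi\psi$, which by (M1) and \eqref{eq:pi} has depth at least $1+0.69\delta$ and duration at least $\tau$;
\item the next projection onto $\cC_{1+\delta}$.
\end{itemize}
By (M2) and (M3), it is a move of depth $\beta:=1+0.5\delta$ and some duration $T_{i+1}-T_i$, where $T_1:=0$. We have
\begin{equation}\label{eq:T}
    T_{i+1}-T_i\ge10^{-4}\rho_i^2\ge10^{-5}\delta^2,\qquad T_i\le\Gamma^2/\delta,
\end{equation}
where the last bound follows from \eqref{eq:move} with $p=\theta$ and item~1).

Finally, we count the stages. Let $\epsilon:=10^{-5}\delta$. In a block of consecutive indices $i_0\le i<i_1$, call $i$ \emph{central} if
\[
    T_{i+1}-T_i\le\epsilon\min\{T_i-T_{i_0},\,T_{i_1}-T_i\}.
\]
At any other index, $T_i-T_{i_0}$ grows by a factor at least $1+\epsilon$, or $T_{i_1}-T_i$ shrinks by a factor at most $1-\epsilon$. By \eqref{eq:T}, every block of $C_\delta\ln(3\Gamma)$ indices has a central index. Split the stages into such blocks, and select one central index from each complete block.

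Let $i<j$ be selected, and let $s:=T_j-T_i$. Then $\rho_i^2,\rho_j^2\le0.1\delta s$. Let $\ell_{ij}$ be the function in \eqref{eq:move} for the move from $y_i$ to $y_j$. It belongs to $\cL$ when $p_j$ is computed, so $|\ell_{ij}(p_{j'})|\le1+0.3\delta$ for all $j'\ge j$. By (M1), $s\|\nabla\ell_{ij}\|^2/2=\beta-\ell_{ij}(y_j)\le4$. Hence $\|\nabla\ell_{ij}\|\le3/\sqrt s$ and $\|p_j-p_i\|\le\sqrt{8s}+\rho_i+\rho_j\le4\sqrt s$. Moreover,
\[
    \ell_{ij}(p_i)\ge\beta+\tfrac s2\|\nabla\ell_{ij}\|^2-\rho_i\|\nabla\ell_{ij}\|\ge\beta-\rho_i^2/(2s)\ge1+0.4\delta.
\]
Together with \eqref{eq:Q}, these are the hypotheses of Proposition~\ref{prop:count} in Appendix~\ref{apx:count}. So there are at most $\exp(C_\delta n^{1-\delta/120})$ selected indices. Multiplying by the block length, the bound \eqref{eq:perstage}, and the number of epochs proves item~2).
\end{proof}

\begin{cor}
The exponent $\alpha(\delta)$ satisfies \eqref{eq:main} with $C=c_0^{-1/4}$.
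\end{cor}
\begin{proof}
The upper bound is Theorem~\ref{thm:up}. Let $k:=\lfloor(c_0/\delta)^{1/4}\rfloor$; the lower bound is trivial if $k=0$. Otherwise, apply Theorem~\ref{thm:low} with $n=\lceil37kL^{1+1/k}\rceil$ and $\Gamma=10^{4L}$, and let $L\to\infty$. This gives $\alpha(\delta)\ge1-1/(k+1)\ge1-(\delta/c_0)^{1/4}$.
\end{proof}

\section{Conclusion}\label{sec:end}
This paper examined how far the estimator in \cite{YPH} can be improved while its error remains monotone for all leader's actions. For thresholds slightly above the mismatch, every such estimator incurs nearly exponentially many violations in the worst case, although polynomially many suffice on the same games without monotonicity. On the other hand, every fixed margin permits a monotone estimator whose count is subexponential in the dimension and polylogarithmic in the range.

We have not determined $\alpha(\delta)$ exactly: the gap $1-\alpha(\delta)$ is only located between the orders $\delta$ and $\delta^{1/4}$. We also leave open whether the lower bound persists when the leader follows the gradient descent in \cite{YPH}, and whether the upper bound can be attained with estimates that stay in $\Theta$.

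\appendices
\section{Sequences separated by bounded affine functions}\label{apx:count}
Let $n\ge2$, $\delta\in(0,1]$, and $A=\sqrt{8n}$. Let $Q$ be positive definite, and write $\|\cdot\|_*=\|\cdot\|_{Q^{-1}}$.

\begin{prop}\label{prop:count}
Let $p_1,\ldots,p_N\in\R^n$ and $T_1<\cdots<T_N$. Suppose that for all $i<j$ there is an affine function $\ell_{ij}$ such that
\begin{gather}
    \|p_j-p_i\|\le4\sqrt{T_j-T_i},\quad\|p_j-p_i\|_Q\le3,\quad\|\nabla\ell_{ij}\|\le3/\sqrt{T_j-T_i},\quad\|\nabla\ell_{ij}\|_*\le A,\label{eq:h1}\\
    \ell_{ij}(p_i)\ge1+0.4\delta,\qquad|\ell_{ij}(p_{j'})|\le1+0.3\delta\quad\forall j'\ge j.\label{eq:h2}
\end{gather}
Then $\ln N\le C_\delta n^{1-\delta/120}$.
\end{prop}

The idea is that a long sequence must nearly repeat its displacements at many nested scales. Each repetition produces a later point at which one fixed function is smaller, and \eqref{eq:h2} limits how often this can happen.

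\begin{proof}
A triple $i<i'\le j$ has \emph{rank} $k$ if $\ell_{ii'}(p_j)\le1+0.3\delta-k\delta/20$. By \eqref{eq:h2}, every triple has rank $0$, and none has rank $k_*:=\lfloor52/\delta\rfloor+1\le53/\delta$.

First, we localize in scale. Let $B:=\lceil(700A/\delta)^2\rceil$. For a \emph{level} $l\in\mathbb Z$, let $d_l$ be the number of eigenvalues of $Q$ in $[B^{-l-1},B^{2-l}]$, so that $\sum_ld_l\le4n$. Call $l$ \emph{active} if $d_l\ge1$. For a \emph{window} of levels $W=(l_0,l_1]$, let $d(W):=\sum_{l\in W}d_l$. A \emph{$W$-triple} is a triple with $T_{i'}-T_i>B^{l_0}$ and $T_j-T_i\le B^{l_1}$. Its \emph{gradient} is $\nabla\ell_{ii'}$, and its \emph{displacement} is $p_j-p_i$.

Let $\Pi$ be the spectral projection of $Q$ for $[B^{-l_1-1},B^{1-l_0}]$; its rank is at most $d(W)$. Let $\phi$ be the gradient of one $W$-triple and $v$ the displacement of any $W$-triple. By \eqref{eq:h1}, the larger eigenvalues contribute at most $3B^{-l_0/2}\cdot3B^{(l_0-1)/2}$ to $|\phi^\top v|$, and the smaller ones at most $A\cdot4B^{-1/2}$. Hence
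\begin{equation}\label{eq:loc}
    |\phi^\top(v-\Pi v)|\le(9+4A)/\sqrt B\le\delta/100.
\end{equation}
By the volume bound for coverings, the $Q$-ball of radius $3$ in the range of $\Pi$ splits into at most $(1+600A/\delta)^{d(W)}\le B^{d(W)}$ cells of $Q$-diameter at most $\delta/(50A)$.

Suppose that $(i,i',j)$ is a $W$-triple of rank $k$, that $(i_2,i_2',j_2)$ is a $W$-triple with $i_2>j$, and that their projected displacements share a cell. Then $\ell:=\ell_{ii'}$ satisfies, by \eqref{eq:h2} and \eqref{eq:loc},
\begin{equation}\label{eq:rep}
    \ell(p_{j_2})\le\ell(p_{i_2})+\ell(p_j)-\ell(p_i)+\delta/25\le\ell(p_j)-\delta/20.
\end{equation}
So $(i,i',j_2)$ has rank $k+1$.

Second, we arrange the indices in a tree. A node of level $l$ is a set of consecutive indices whose times span at most $B^l$. The root contains all indices and has a sufficiently high level. If a node of level $l$ spans at most $B^{l-1}$, it has a single child, equal to itself. Otherwise, we cut it into at most $B$ children that each span at most $B^{l-1}$. In the second case, the node contains an $(l-1,l]$-triple $(i,j,j)$. As $\ell_{ij}(p_i)-\ell_{ij}(p_j)\ge\delta/10$, \eqref{eq:loc} shows that $l$ is active. We stop at a level where all nodes are singletons.

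Finally, let $w:=\max\{3,\lceil(4n)^{1/k_*}\rceil\}<B$ and $\epsilon:=\sqrt{3/w}\le1$. We prove the following claim by induction on $k$.

\emph{Let $W=(l_0,l_1]$ have at most $w^k$ active levels. If a node of level $l_1$ has more than $B^{g_k(W)}$ descendants of level $l_0$, where $g_k(W):=\epsilon d(W)+k\epsilon w^k$, then it contains a $W$-triple of rank $k$.}

For $k=0$, the node has at least two such descendants. So a cut occurs at a level in $W$, which provides the triple.

For the step from $k$ to $k+1$, consider a node of level $l_1$ with no $W$-triple of rank $k+1$. Split $W$ into at most $w$ consecutive windows $W_s$, each with at most $w^k$ active levels. In the subtree, call a node at the top level of $W_s$ \emph{rich} if it has more than $B^{g_k(W_s)}$ descendants at the level just below $W_s$. No node has more than $B^{w^k}$ such descendants, so rich nodes exist only if $d(W_s)<w^k/\epsilon$.

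By the induction hypothesis, each rich node contains a $W_s$-triple of rank $k$. By \eqref{eq:rep}, the displacements of these triples project to distinct cells. So $W_s$ has at most $B^{w^k/\epsilon}$ rich nodes. Classify the descendants of level $l_0$ by their lowest rich ancestor, if they have one. Their number is at most
\[
    \big(1+wB^{w^k/\epsilon}B^{w^k}\big)\prod_sB^{g_k(W_s)}\le B^{3w^k/\epsilon}\,B^{\epsilon d(W)+k\epsilon w^{k+1}}=B^{g_{k+1}(W)}.
\]
This proves the claim.

There are at most $4n\le w^{k_*}$ active levels, so the claim applies to the whole tree with $k=k_*$. As $w^{k_*}\le4\cdot3^{k_*}n$, we obtain
\[
    \ln N\le\epsilon\,(4n+k_*w^{k_*})\ln B\le C_\delta n^{1-\delta/106}\ln n,
\]
which implies the stated bound.
\end{proof}

\section{Proof of technical lemmas}
\subsection{Proof of Lemma~\ref{lem:smooth}}\label{apx:smooth}
Let $g:=P_h\nabla\ell$. Then $\nabla\ell=Qg+g/h$ and $\|g\|_Q^2+\|g\|^2/h\le\xi^2$. The numbers $c_i:=\omega_i\nabla\ell_i^\top g$ satisfy $\sum_ic_i\nabla\ell_i=Qg$ and $\sum_i|c_i|\le\|g\|_Q\le\xi$. Hence $\ell':=(\ell-\sum_ic_i\ell_i)/(1+\xi)$ belongs to $\cL$. Its gradient is $g/(h(1+\xi))$, which gives both norm bounds. Since $|\ell_i(x)|\le2$ whenever $\omega_i>0$, we have $\ell'(x)\ge(\beta-2\xi)/(1+\xi)\ge\beta-4\xi$.

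\subsection{Proof of Lemma~\ref{lem:proc}}\label{apx:proc}
First, consider a call to $\sP_0$ that probes, and let $\bar\ell$ be the average of its records. Expanding the definition of $w_i$ gives
\[
    1+0.9\delta\le\frac1m\sum_i\ell^i(x+w_i)=\bar\ell(x)-\frac{\eta m}2\|\nabla\bar\ell\|_{P_h}^2+\frac\eta{2m}\sum_i\|\nabla\ell^i\|_{P_h}^2.
\]
The last term is at most $\eta A^2/2=0.05\delta$, and $\bar\ell(x)\le1+3A$ by \eqref{eq:Q}. Hence $\bar\ell(x)\ge1+0.85\delta$ and $\|\nabla\bar\ell\|_{P_h}^2\le6A/(\eta m)\le\xi^2$. So Lemma~\ref{lem:smooth} applies. The last move has duration $h$ and depth at least $1+0.85\delta-4\xi-\xi^2/2\ge\beta_0$. With (M2) and (M3), this proves the case $j=0$.

Second, we show that $\sP_{j+1}$ calls $\sP_j$ at most $M$ times. Suppose that it has completed $M$ calls and $M$ projections without returning. Let $x_i$ be the point after the $i$-th projection. For $i<i'$, sum \eqref{eq:move} with $p=x_{i'}$ over the moves from $x_i$ to $x_{i'}$. All functions involved satisfy $\ell(p)\le\beta_{j+1}$. So each call contributes at least $\Delta h_j$, and each projection at least zero. Together with (M1) and \eqref{eq:Q}, this gives
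\[
    \|x_{i'}-x_i\|^2\ge2\Delta h_j(i'-i),\qquad\sum_i\|x_{i+1}-x_i\|_*\le2AMh_j,\qquad\|x_i-\theta\|_Q\le3.
\]
Subdivide each segment $[x_i,x_{i+1}]$ into $\lceil\|x_{i+1}-x_i\|_*/(2Ah_j)\rceil$ equal parts. We obtain at most $2M$ points $\zeta_t$, with $x_i=\zeta_{t_i}$, such that $\|\zeta_{t+1}-\zeta_t\|_*\le2Ah_j$ and $\|\zeta_t-\theta\|_Q\le3$. We estimate
\[
    E:=\sum_{s<t}\frac{\|\zeta_t-\zeta_s\|^2}{(t-s)^2}
\]
from both sides.

The upper bound is a discrete form of the interpolation inequality for $H^{1/2}$. In an orthonormal eigenbasis of $Q$, let $a_\nu^2$ and $v_\nu^2$ be the sums over $t$ of the squared $\nu$-th coordinates of $\zeta_t-\theta$ and of $\zeta_{t+1}-\zeta_t$, respectively. This coordinate contributes at most $\sum_{d\ge1}\min\{4a_\nu^2/d^2,v_\nu^2\}\le4a_\nu v_\nu$ to $E$. The Cauchy--Schwarz inequality gives
\[
    E\le4\Big(\sum_t\|\zeta_t-\theta\|_Q^2\Big)^{1/2}\Big(\sum_t\|\zeta_{t+1}-\zeta_t\|_*^2\Big)^{1/2}\le48AMh_j.
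\]
For the lower bound, let $1\le d\le M/2$. The $M-d$ numbers $t_{i+d}-t_i$ have sum at most $2Md$. By Jensen's inequality, $\sum_i(t_{i+d}-t_i)^{-2}\ge M/(32d^2)$. Hence
\[
    E\ge\sum_{d=1}^{M/2}2\Delta h_jd\cdot\frac M{32d^2}\ge\frac{\Delta Mh_j}{16}\ln\frac M2.
\]
The two bounds give $\ln(M/2)\le768A/\Delta$, which contradicts the choice of $M$. The lemma follows by induction on $j$.

\end{document}
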